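# A primal-dual correction step with nearly optimal subproblem complexity for every coupling matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much a correction step can speed up the first-order primal-dual algorithm for bilinear saddle-point problems with a least-squares term, when the cost is the number of proximal subproblems. We give a correction under which arbitrary step sizes $\tau,\sigma$ yield the ergodic $O(1/N)$ bound of the exact proximal point algorithm, up to an absolute constant. The only requirement is that $N\ge 20\sum_j\log_+(\tau\sigma s_j^2)$, where $s_j$ are the singular values of the coupling matrix. The correction solves a convex program whose size grows with the iteration count. An explicit rank-one variant needs $N$ of the order of the square of this sum. For bounded constraint sets and every fixed pair of matrices in the model, we then determine the worst-case number of subproblems needed by deterministic methods, within a squared logarithmic factor. It is the largest $j$ such that the $j$-th singular value of an explicit matrix is at least $j$. For power-law spectra, the upper and lower bounds agree up to constants.

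**Keywords** Saddle-point problems · Primal-dual · Correction step · Oracle complexity · Singular values

## 1 Introduction

Fix $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times m}$, $b\in\mathbb R^m$ and $\nu>0$. Given nonempty closed convex sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$, we study

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2. \tag{1.1}$$

This model includes bilinear games and total variation image restoration. We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, padded with zeros. We also put $\|A\|=s_1(A)$ and $\log_+t=\log\max\{1,t\}$. When the sets are bounded, $D_x,D_y>0$ denote numbers such that

$$\|x\|\le D_x\quad\forall x\in\mathcal X,\qquad \|y\|\le D_y\quad\forall y\in\mathcal Y. \tag{1.2}$$

The standard method for (1.1) handles the two sets separately.

**Algorithm 1.1: The primal-dual procedure.** Choose $\tau,\sigma>0$ and $\theta\in\mathbb R$. From $(x^k,y^k)$ compute

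$$\begin{cases}\tilde x^k=\arg\max_{x\in\mathcal X}\{\Phi(x,y^k)-\frac1{2\tau}\|x-x^k\|^2\}, & (1.3a)\\[2pt] \bar x^k=\tilde x^k+\theta(\tilde x^k-x^k), & (1.3b)\\[2pt] \tilde y^k=\arg\min_{y\in\mathcal Y}\{\Phi(\bar x^k,y)+\frac1{2\sigma}\|y-y^k\|^2\}. & (1.3c)\end{cases}$$

Chambolle and Pock [5] take $(\tilde x^k,\tilde y^k)$ as the next iterate. For $\theta=1$ and $\tau\sigma\|A\|^2<1$, they bound the duality gap of the averaged iterates by $O((D_x^2/\tau+D_y^2/\sigma)/N)$. Long steps are therefore desirable, and the restriction on $\tau\sigma$ limits this bound to $O(\|A\|D_xD_y/N)$. They also obtain an $O(1/N^2)$ rate when $B$ is invertible.

He and Yuan [9] use $(\tilde x^k,\tilde y^k)$ as a predictor and add a correction step. Cai, Han and Xu [3] put the curvature $\nu B^TB$ into the correction, and prove convergence for every real $\theta$ when

$$\frac{(1+\theta)^2}{4}\cdot\frac{\tau\|A\|^2}{1/\sigma+\nu\lambda_{\min}(B^TB)}<1. \tag{1.4}$$

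For $\theta=-1$, both papers allow all step sizes. This freedom does not by itself give a better guarantee. With $\tau=\sigma$, the unrelaxed step length of the correction in [9] can be as small as $\tau/(1+\tau^2\|A\|^2)\le 1/(2\|A\|)$. Moreover, a single zero eigenvalue of $B^TB$ removes the curvature from (1.4).

Later work enlarged the admissible product $\tau\sigma\|A\|^2$ by constant factors or widened the range of $\theta$ [2,8,17]. Xu and He [20] choose adaptive steps from the average spectrum. For partially strongly convex problems, Valkonen and Pock [18] obtain a mixed rate $O(1/N^2)+O(1/N)$. The classical lower bounds [12,13] use a specially chosen matrix, so they do not say what is possible for a given one.

Most recently, Karmarkar, O'Carroll and Sidford [10] showed that Euclidean bilinear games can be solved to accuracy $\varepsilon$ with about $(\|A\|_FD_xD_y/\varepsilon)^{2/3}$ matrix-vector products, where $\|\cdot\|_F$ is the Frobenius norm. Their method solves auxiliary saddle-point problems with a low-rank model of $A$, and the projections that these require are not counted. One can also nest a cutting-plane method for a few variables with a gradient method for the others [7], but then the two iteration counts multiply.

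In this paper, we show that a correction step can turn long steps into fewer iterations, and we determine how far this can go. A *call* is the solution of one subproblem of the form (1.3a) or (1.3c), with any step size and any center. Our results are the following.

- **Every step size is useful.** Take $\theta=-1$ and any $\tau,\sigma>0$. Under (1.2), for every prescribed $N\ge20\sum_j\log_+(\tau\sigma s_j(A)^2)$, our corrected algorithm reaches the gap $5(D_x^2/\tau+D_y^2/\sigma)/N$ in $N$ iterations (Theorem 3.1). A singular value that violates the usual condition thus costs only an additive logarithm. An explicit rank-one correction has the same property, with larger constants and with the square of the sum (Theorem 3.2).

- **The rate improves.** Under (1.2), if $s_j(A)\le aj^{-\alpha}$ with $\alpha>0$, suitable step sizes give the gap $O(aD_xD_y/N^{1+\alpha})$, with a constant depending only on $\alpha$. In particular, $2N$ calls give the gap $45\|A\|_FD_xD_y/N^{3/2}$ for every matrix (Corollary 3.1).

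- **The complexity is determined for every $A$ and $B$, up to logarithms.** Put
$$Q_\varepsilon:=\frac{\varepsilon}{D_y^2}I+\nu B^TB,\qquad W_\varepsilon:=\frac{D_x}{\sqrt\varepsilon}\,Q_\varepsilon^{-1/2}A,\qquad h:=\max\{j:\ s_j(W_\varepsilon)\ge j\}, \tag{1.5}$$
with $h=0$ if there is no such $j$. Let $\mathcal N(\varepsilon)$ be the least number of calls with which a deterministic method can find a feasible $\varepsilon$-optimal $y$ for all sets satisfying (1.2). Then, with an absolute constant $C$,
$$\frac h2-3\ \le\ \mathcal N(\varepsilon)\ \le\ C\,(h+1)\log^2(2+\|W_\varepsilon\|). \tag{1.6}$$
One logarithm suffices if $B=0$, and none is needed for power-law spectra (Corollary 4.1).

The lower bound covers every deterministic choice of parameters and corrections, with unlimited computation on $A$ and $B$. It is a worst case over the two sets, and says nothing about one particular pair of sets. The upper bounds count calls and do not count the arithmetic in the correction.

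An additive cost for outlying eigenvalues is familiar from the conjugate gradient method [1]; here it is obtained under arbitrary convex constraints. Our main correction is a regularized form of the inscribed ellipsoid method [16]. Its objective and constraints have the form used in confidence-weighted learning [6], and its analysis is related to log-determinant mistake bounds for the perceptron [4]. The link to (1.1) is Lemma 3.1.

Section 2 collects the preliminaries. Section 3 presents the corrections and their rates, Section 4 proves (1.6), and Section 5 concludes.

## 2 Preliminaries

Write $u=(x,y)$, $\Omega=\mathcal X\times\mathcal Y$, and

$$S:=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad F(u):=Su+\begin{pmatrix}0\\ \nu B^T(By-b)\end{pmatrix}.$$

For $\tilde u=(\tilde x,\tilde y)$ and $z=(x,y)$, let $G(\tilde u,z):=\Phi(x,\tilde y)-\Phi(\tilde x,y)$. This function is convex in $\tilde u$. Convexity of the least-squares term gives

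$$G(\tilde u,z)\le\langle\tilde u-z,F(\tilde u)\rangle. \tag{2.1}$$

The duality gap of $\tilde u\in\Omega$ is $\operatorname{Gap}(\tilde u):=\sup_{z\in\Omega}G(\tilde u,z)$. Under (1.2), a saddle point $u^*=(x^*,y^*)$ exists. The primal objective $\varphi(y):=\max_{x\in\mathcal X}\Phi(x,y)$ then satisfies $\varphi(\tilde y)-\varphi(y^*)\le\operatorname{Gap}(\tilde u)$. We call $y\in\mathcal Y$ *$\varepsilon$-optimal* if $\varphi(y)-\varphi(y^*)\le\varepsilon$.

For $\tau,\sigma>0$ and $\kappa\ge0$, define

$$H_y:=\frac1\sigma I+\kappa\nu B^TB,\qquad H:=\begin{pmatrix}\frac1\tau I&0\\0&H_y\end{pmatrix},\qquad M:=H-S,$$

and write $\|v\|_H^2=\langle v,Hv\rangle$. Our predictor is

$$\begin{cases}\tilde x^k=\arg\max_{x\in\mathcal X}\{\Phi(x,y^k)-\frac1{2\tau}\|x-x^k\|^2\},\\[2pt] \tilde y^k=\arg\min_{y\in\mathcal Y}\{\Phi(x^k,y)+\frac12\|y-y^k\|_{H_y}^2\}.\end{cases} \tag{2.2}$$

For $\kappa=0$, this is Algorithm 1.1 with $\theta=-1$. For $\kappa>0$, divide the second objective by $1+\kappa$. Its Hessian becomes $\nu B^TB+I/((1+\kappa)\sigma)$, so it is (1.3c) with another step size and another center. Hence (2.2) always costs two calls.

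Throughout, we put

$$d^k:=u^k-\tilde u^k,\qquad g^k:=Md^k.$$

The next lemma is the basic inequality of He and Yuan [9], written in the metric $H$.

**Lemma 2.1** *For every $u^k\in\mathbb R^{n+m}$, the predictor (2.2) satisfies*

$$\langle d^k,g^k\rangle=\|d^k\|_H^2\qquad\text{and}\qquad G(\tilde u^k,z)\le\langle\tilde u^k-z,g^k\rangle\quad\forall z\in\Omega. \tag{2.3}$$

*Proof* The identity holds because $S$ is skew-symmetric. The optimality conditions of (2.2) are

$$\langle z-\tilde u^k,\ F(\tilde u^k)+Sd^k-Hd^k\rangle\ge0\quad\forall z\in\Omega.$$

Combining them with (2.1) gives the inequality. □

If $d^k=0$, then $\tilde u^k$ is a saddle point, and we stop and return it. From now on we assume $d^k\ne0$, so that $g^k\ne0$.

The output is formed by an accuracy certificate in the sense of [11]. For $R>0$, let

$$\Gamma_N:=\min_{w\ge0,\ \sum w_k=1}\Big\{\sum_{k<N}w_k\langle\tilde u^k-u^0,g^k\rangle+R\,\Big\|\sum_{k<N}w_kg^k\Big\|_{H^{-1}}\Big\}. \tag{2.4}$$

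Set $\bar u^N:=\sum_{k<N}w_k\tilde u^k\in\Omega$ for a minimizing $w$. Computing $\Gamma_N$ and $\bar u^N$ requires no call.

**Lemma 2.2** *We have*

$$\Gamma_N=\max_{\|z-u^0\|_H\le R}\ \min_{k<N}\ \langle\tilde u^k-z,g^k\rangle. \tag{2.5}$$

*Moreover, $G(\bar u^N,z)\le\Gamma_N$ for all $z\in\Omega$ with $\|z-u^0\|_H\le R$.*

*Proof* The expression in braces in (2.4) is the maximum of $\sum_kw_k\langle\tilde u^k-z,g^k\rangle$ over the ball. The minimax theorem gives (2.5). The second claim follows from (2.3) and the convexity of $G(\cdot,z)$. □

## 3 The algorithm and its convergence

Condition (1.4) bounds the largest eigenvalue of $\tau A^TH_y^{-1}A$ for $\kappa=1$. We impose no such bound, and use instead the quantity

$$\mathcal L:=\sum_j\log_+\lambda_j\big(\tau A^TH_y^{-1}A\big), \tag{3.1}$$

where the sum runs over all eigenvalues. For $\kappa=0$, it equals $\sum_j\log_+(\tau\sigma s_j(A)^2)$. Put $p^k:=H^{-1/2}g^k$.

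**Lemma 3.1** *There is a symmetric matrix $E_*$, independent of $k$, such that*

$$0\prec E_*\preceq I,\qquad-\log\det E_*=\mathcal L,\qquad\|E_*p^k\|\le\sqrt2\,\|d^k\|_H.$$

*If $z\in\mathbb R^{n+m}$ satisfies $\langle\tilde u^k-z,g^k\rangle\ge\varepsilon>0$, then*

$$\langle u^k-z,g^k\rangle\ \ge\ 2\sqrt\varepsilon\,\|d^k\|_H\ \ge\ \sqrt{2\varepsilon}\,\|E_*p^k\|. \tag{3.2}$$

*Proof* The matrix $\hat S:=H^{-1/2}SH^{-1/2}$ is skew-symmetric. The nonzero eigenvalues of $\hat S^T\hat S$ are those of $\tau A^TH_y^{-1}A$, each taken twice. Let $E_*$ be obtained by applying the function $t\mapsto\max\{1,t\}^{-1/2}$ to $\hat S^T\hat S$. Then $0\prec E_*\preceq I$ and $-\log\det E_*=\mathcal L$.

With $v=H^{1/2}d^k$, we have $p^k=(I-\hat S)v$. Since $E_*$ commutes with $\hat S$,

$$\|E_*p^k\|^2=\langle v,E_*^2(I+\hat S^T\hat S)v\rangle\le2\|v\|^2.$$

Finally, (2.3) gives $\langle u^k-z,g^k\rangle\ge\|d^k\|_H^2+\varepsilon\ge2\sqrt\varepsilon\|d^k\|_H$. □

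By (2.5) and (3.2), as long as $\Gamma_N\ge\varepsilon$, the half-spaces $\{u:\langle u-u^k,g^k\rangle\le0\}$ contain a common ellipsoid. Its center is within distance $R$ of $u^0$, and its volume is controlled by $\mathcal L$. This suggests choosing the next iterate as the center of an ellipsoid that balances distance against volume. For a vector $\xi$ and a symmetric matrix $E\succ0$, define

$$\psi(\xi,E):=\frac12\|\xi\|^2+\frac12\operatorname{tr}(E^2-I)-\log\det E.$$

**Algorithm 3.1** Choose $\tau,\sigma,\varepsilon>0$, $\kappa\ge0$ and $u^0$. Set $\xi^0=0$ and $E_0=I$. For $k=0,1,\dots$, compute the predictor (2.2) and then the correction

$$(\xi^{k+1},E_{k+1})=\arg\min\big\{\psi(\xi,E):\ \langle p^i,\xi-\xi^i\rangle+\|Ep^i\|\le0,\ \ 0\le i\le k\big\}, \tag{3.3}$$

$$u^{k+1}=u^0+\sqrt{2\varepsilon}\,H^{-1/2}\xi^{k+1}. \tag{3.4}$$

The constraints say that the ellipsoid $\{\xi+Ev:\|v\|\le1\}$ lies in the polyhedron $\{\zeta:\langle p^i,\zeta-\xi^i\rangle\le0,\ i\le k\}$. This polyhedron contains half of the previous ellipsoid. By induction, (3.3) is therefore a strictly feasible convex program. Its objective is strictly convex and has compact level sets, so the minimizer exists and is unique. The pair $(\xi^0,E_0)$ minimizes $\psi$ without constraints, and $\psi(\xi^0,E_0)=0$.

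The next lemma corresponds to the volume reduction in [16].

**Lemma 3.2** *For all $k\ge0$, we have $\psi(\xi^{k+1},E_{k+1})>\psi(\xi^k,E_k)+\frac1{10}$.*

*Proof* Write $(\xi,E)=(\xi^k,E_k)$ and $(\xi',E')=(\xi^{k+1},E_{k+1})$. The KKT conditions for $(\xi,E)$ provide multipliers $\mu_i\ge0$, $i<k$, which vanish on inactive constraints and satisfy

$$\xi+\sum_i\mu_ip^i=0,\qquad E-E^{-1}+\frac12(E\Pi+\Pi E)=0,\qquad\Pi:=\sum_i\mu_i\frac{p^i(p^i)^T}{\|Ep^i\|}.$$

The map $X\mapsto EX+XE$ is injective because $E\succ0$. Hence

$$\xi=-\sum_i\mu_ip^i,\qquad E^{-2}=I+\Pi. \tag{3.5}$$

From here on, $i$ ranges over the active constraints. With $q_i=Ep^i/\|Ep^i\|$ and $\omega_i=\mu_i\|Ep^i\|$, (3.5) becomes

$$E\xi=-\sum_i\omega_iq_i,\qquad E^2+\sum_i\omega_iq_iq_i^T=I. \tag{3.6}$$

Define

$$v=E^{-1}(\xi'-\xi),\qquad r=\|v\|,\qquad Z=(E^{-1}E'^2E^{-1})^{1/2},\qquad t_i=\langle q_i,v\rangle.$$

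The pair $(\xi',E')$ satisfies each constraint that is active at $(\xi,E)$. Dividing that constraint by $\|Ep^i\|$ gives

$$0<\langle q_i,Zq_i\rangle\le\|Zq_i\|\le1-t_i. \tag{3.7}$$

With $q=Ep^k/\|Ep^k\|$, the new constraint reads $\langle q,v\rangle+\|Zq\|\le0$. Thus

$$0<\lambda_{\min}(Z)\le r. \tag{3.8}$$

Let $\Delta=\psi(\xi',E')-\psi(\xi,E)$. We have $\operatorname{tr}E'^2=\operatorname{tr}(E^2Z^2)$ and $\log\det E'-\log\det E=\operatorname{tr}\log Z$. Using both identities in (3.6), we obtain

$$\Delta=\frac12\|Ev\|^2+\operatorname{tr}\Big[E^2\Big(\frac{Z^2-I}2-\log Z\Big)\Big]+\sum_i\omega_i\big(-t_i-\langle q_i,(\log Z)q_i\rangle\big). \tag{3.9}$$

We bound this expression in two ways.

First, the trace in (3.9) is nonnegative. Jensen's inequality and (3.7) give $\langle q_i,(\log Z)q_i\rangle\le\log(1-t_i)$. For $t<1$,

$$-t-\log(1-t)=t^2c(t),\qquad c(t):=\int_0^1\frac{s\,ds}{1-st},$$

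where $c$ is increasing and $c(0)=1/2$. Since $t_i\ge-r$, (3.9) and (3.6) yield

$$\Delta\ge c(-r)\Big(\|Ev\|^2+\sum_i\omega_it_i^2\Big)=c(-r)\,r^2=r-\log(1+r). \tag{3.10}$$

Second, $(Z^2-I)/2\succeq Z-I$, and (3.7) gives $-t_i\ge\langle q_i,(Z-I)q_i\rangle$. Hence (3.9) and (3.6) also yield

$$\Delta\ge\operatorname{tr}(Z-I-\log Z). \tag{3.11}$$

If $r\ge3/5$, then (3.10) gives $\Delta\ge3/5-\log(8/5)>1/10$. If $r<3/5$, then (3.8) and (3.11) give $\Delta\ge3/5-1-\log(3/5)>1/10$. □

**Theorem 3.1** *Let $\tau,\sigma,\varepsilon,R>0$ and $\kappa\ge0$ be arbitrary. If*

$$N\ \ge\ \frac{5R^2}{2\varepsilon}+10\,\mathcal L, \tag{3.12}$$

*then $N$ iterations of Algorithm 3.1 give $\Gamma_N\le\varepsilon$. In particular, for any positive integer $N\ge20\mathcal L$, the choice $\varepsilon=5R^2/N$ gives*

$$G(\bar u^N,z)\le\frac{5R^2}{N}\qquad\text{for all } z\in\Omega\text{ with }\|z-u^0\|_H\le R.$$

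*Proof* Suppose that $\Gamma_N>\varepsilon$. By (2.5), there is $z$ with $\|z-u^0\|_H\le R$ and $\langle\tilde u^k-z,g^k\rangle\ge\varepsilon$ for all $k<N$. Put $\xi_*=H^{1/2}(z-u^0)/\sqrt{2\varepsilon}$. By (3.4) and (3.2),

$$\langle p^k,\xi^k-\xi_*\rangle=\frac{\langle g^k,u^k-z\rangle}{\sqrt{2\varepsilon}}\ge\|E_*p^k\|\qquad\forall k<N.$$

So $(\xi_*,E_*)$ is feasible for the program that defines $(\xi^N,E_N)$. Lemmas 3.1 and 3.2 give

$$\frac N{10}<\psi(\xi^N,E_N)\le\psi(\xi_*,E_*)\le\frac{R^2}{4\varepsilon}+\mathcal L,$$

which contradicts (3.12). The last claim follows from Lemma 2.2. □

For comparison, the exact proximal point algorithm in the metric $H$ has the bound $R^2/(2N)$, but each of its steps is a coupled saddle-point problem.

Algorithm 3.1 uses neither $E_*$ nor any singular vector of $A$. By (3.5), the displacement $u^{k+1}-u^0$ is a nonnegative combination of the He–Yuan directions $-H^{-1}M(u^i-\tilde u^i)$. Also, $E_{k+1}$ is the identity on the orthogonal complement of $p^0,\dots,p^k$. Thus (3.3) can be posed in dimension at most $k+1$, whatever $m$ and $n$ are.

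The convex program can be avoided at the price of a larger threshold for $N$. Fix $N$ and $R$, set $P_0=H^{-1}$, and replace (3.3)–(3.4) by

$$e^k=\frac{P_kg^k}{\|g^k\|_{P_k}},\qquad u^{k+1}=u^k-\frac R{\sqrt N}\,e^k,\qquad P_{k+1}=P_k-\frac{e^k(e^k)^T}{1+2\sqrt N}. \tag{3.13}$$

This is a space dilation step in the sense of Shor [15]; see also [14].

**Theorem 3.2** *Let $\tau,\sigma,R>0$ and $\kappa\ge0$ be arbitrary, and let $N\ge(27\mathcal L)^2$ be a positive integer. Then $N$ iterations of (2.2) and (3.13) give $\Gamma_N\le100R^2/N$.*

*Proof* After the change of variables $u\mapsto H^{1/2}u$, we may take $H=I$ and $g^k=(I-\hat S)d^k$. Put $a=R/\sqrt N$ and $\beta=1/(2\sqrt N)$. The Sherman–Morrison formula gives

$$P_{k+1}^{-1}=P_k^{-1}+\beta\,\frac{g^k(g^k)^T}{\|g^k\|_{P_k}^2},$$

so $0\prec P_k\preceq I$. Assume that $\Gamma_N>0$, and let $z$ attain the maximum in (2.5). Define

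$$V_k=\|u^k-z\|^2_{P_k^{-1}},\qquad m_k=\frac{\langle g^k,u^k-z\rangle}{\|g^k\|_{P_k}}.$$

By (3.2) and the Cauchy–Schwarz inequality,

$$2\sqrt{\Gamma_N}\,\frac{\|d^k\|}{\|g^k\|_{P_k}}\le m_k\le\sqrt{V_k}. \tag{3.14}$$

If $V_k\le4R^2$, then $\beta m_k\le a$, and

$$V_{k+1}=V_k-2am_k+a^2+\beta(m_k-a)^2\le V_k-am_k+\tfrac32a^2.$$

Since $V_0\le R^2$, induction gives $V_k\le\frac52R^2$ for $k\le N$. Summation then gives

$$\sum_{k<N}m_k\le\tfrac52R\sqrt N. \tag{3.15}$$

Call $k$ *bad* if $\|g^k\|_{P_k}>4\|d^k\|$. To count the bad indices, use a singular value decomposition to write $\hat S=S_0+S_1$, where $\|S_0\|\le1$ and $s_j(S_1)=\max\{s_j(\hat S)-1,0\}$. Let $C_k=I+S_1^TP_kS_1\succeq I$. These matrices are nonincreasing in $k$. Since $1+(s-1)^2\le s^2$ for $s\ge1$, we have $\log\det C_0\le2\mathcal L$.

Let $k$ be bad, and put $v=-S_1d^k$ and $c=\langle e^k,v\rangle$. Then $\|g^k-v\|_{P_k}\le2\|d^k\|$. Splitting $v$ into its components along and orthogonal to $g^k$ in the $P_k$ inner product gives

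$$c\ge2\|d^k\|,\qquad\|v\|^2_{P_k}\le c^2+4\|d^k\|^2.$$

For $w=S_1^Te^k$, the Cauchy–Schwarz inequality now shows that

$$\langle w,C_k^{-1}w\rangle\ge\frac{\langle w,d^k\rangle^2}{\langle d^k,C_kd^k\rangle}\ge\frac{c^2}{c^2+5\|d^k\|^2}\ge\frac49.$$

As $C_{k+1}=C_k-ww^T/(1+2\sqrt N)$, a bad index lowers $\log\det C_k$ by at least $4/(27\sqrt N)$. There are thus at most $\frac{27}2\mathcal L\sqrt N\le N/2$ bad indices.

For all other indices, (3.14) gives $m_k\ge\sqrt{\Gamma_N}/2$. By (3.15), $N\sqrt{\Gamma_N}/4\le\frac52R\sqrt N$, which is the claim. □

We will use the following estimate, valid for $\alpha,K>0$:

$$\sum_{j\ge1}\log_+(Kj^{-\alpha})\le\int_0^{K^{1/\alpha}}\log(Kt^{-\alpha})\,dt=\alpha K^{1/\alpha}. \tag{3.16}$$

**Corollary 3.1** *Assume (1.2), and let $s_j(A)\le aj^{-\alpha}$ for all $j$, where $a,\alpha>0$. For every $N\ge1$, there are parameters for which Algorithm 3.1 gives*

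$$\operatorname{Gap}(\bar u^N)\le\frac{10\,(40\alpha)^\alpha\,aD_xD_y}{N^{1+\alpha}}.$$

*For every $A\neq0$, one can achieve $\operatorname{Gap}(\bar u^N)\le45\|A\|_FD_xD_y/N^{3/2}$. With the explicit correction (3.13), one can achieve $\operatorname{Gap}(\bar u^N)\le200(54\alpha)^\alpha aD_xD_y/N^{1+\alpha/2}$.*

*Proof* Take $\kappa=0$, $u^0=0$, $\tau=\lambda D_x/D_y$, $\sigma=\lambda D_y/D_x$ and $R^2=2D_xD_y/\lambda$. The ball in Lemma 2.2 then contains $\Omega$. By (3.16), $\mathcal L\le2\alpha(\lambda a)^{1/\alpha}$.

Apply Theorem 3.1 with $\lambda a=(N/(40\alpha))^\alpha$, or Theorem 3.2 with $\lambda a=(\sqrt N/(54\alpha))^\alpha$. The Frobenius bound follows from $s_j(A)\le\|A\|_Fj^{-1/2}$. □

*Remark 3.1* Suppose that $f_2(y)-f_1(x)$ is added to $\Phi$, where $f_1$ and $f_2$ are finite convex functions. The optimality conditions of (2.2) then acquire exactly the terms that are added to $G$. So (2.3) still holds, and $G(\cdot,z)$ is still convex. All results of this section therefore apply to generic saddle-point problems with bilinear coupling.

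## 4 The optimal number of subproblems

We now fix $A,B,b,\nu,D_x,D_y$ and let the sets vary subject to (1.2). Recall $Q_\varepsilon$, $W_\varepsilon$ and $h$ from (1.5), and define

$$T(W):=\min_{t\ge1}\Big\{t+\sum_j\log_+\frac{s_j(W)}t\Big\}.$$

Since $Q_{2\varepsilon}\succeq Q_\varepsilon$, we have

$$s_j(W_{2\varepsilon})\le2^{-1/2}s_j(W_\varepsilon). \tag{4.1}$$

The curvature of (1.1) is exploited by taking $\kappa>0$ and restarting.

**Theorem 4.1** *Assume (1.2). Let $J\ge1$ be an integer with $\|W_{2^J\varepsilon}\|\le1$. A restarted form of Algorithm 3.1 finds $\bar u\in\Omega$ with $\operatorname{Gap}(\bar u)\le\varepsilon$ in at most*

$$1+504\sum_{i=0}^{J-1}T(W_{2^i\varepsilon})$$

*calls. If $B=0$, then $504\,T(W_\varepsilon)$ calls suffice.*

*Proof* **Initialization.** Let $\delta=2^J\varepsilon$. One call gives

$$y^\circ=\arg\min_{y\in\mathcal Y}\Big\{\frac\nu2\|By-b\|^2+\frac\delta{2D_y^2}\|y\|^2\Big\}.$$

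Put $r=\|y^\circ-y^*\|_{Q_\delta}$. The objective above has Hessian $Q_\delta$, so

$$\frac\nu2\|By^\circ-b\|^2-\frac\nu2\|By^*-b\|^2\le\frac\delta2-\frac{r^2}2.$$

Moreover, $\langle y^\circ-y^*,Ax\rangle\le r\sqrt\delta\,\|W_\delta\|\le r\sqrt\delta$ for all $x\in\mathcal X$. Hence

$$\varphi(y^\circ)-\varphi(y^*)\le\frac\delta2-\frac{r^2}2+r\sqrt\delta\le\delta.$$

**One stage.** Now let $\delta>0$ be arbitrary, and suppose that $y^\circ$ is $2\delta$-optimal. Since $\varphi-\frac\nu2\|B\cdot\|^2$ is convex and $y^*$ minimizes $\varphi$ on $\mathcal Y$,

$$\|y^\circ\|\le D_y,\qquad\nu\|B(y^\circ-y^*)\|^2\le4\delta. \tag{4.2}$$

For $t=1,2,4,\dots$, run $N=63t$ iterations of Algorithm 3.1 with accuracy parameter $\delta$ and

$$u^0=(0,y^\circ),\qquad\tau=\frac{D_x^2}{t\delta},\qquad\sigma=\frac{D_y^2}{t\delta},\qquad\kappa=t,\qquad R^2=17t\delta.$$

Stop at the first run with $\Gamma_N\le\delta$, and let $\bar u$ be its output.

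With these parameters, $H_y=tQ_\delta$ and $\tau A^TH_y^{-1}A=W_\delta^TW_\delta/t^2$. Suppose that $t\ge T(W_\delta)$. Then $t$ is at least the minimizer in the definition of $T(W_\delta)$, so $\mathcal L\le2T(W_\delta)\le2t$. Since $63t\ge\frac52\cdot17t+20t$, Theorem 3.1 shows that this run succeeds.

The values of $t$ that are tried therefore sum to less than $4T(W_\delta)$. The stage uses at most $504\,T(W_\delta)$ calls.

**The gap after a stage.** We claim that $\operatorname{Gap}(\bar u)\le\delta$. Let $z=(x,y)\in\Omega$, and put $r=\sqrt\nu\,\|B(y-y^*)\|$ and $\rho=\sqrt{2\delta}$. If $r\le\rho$, then (4.2) gives

$$\|z-u^0\|_H^2\le t\delta\big(1+4+(2+\sqrt2)^2\big)\le R^2.$$

In this case $G(\bar u,z)\le\delta$ by Lemma 2.2.

If $r>\rho$, let $s=\rho/r$. The first case applies to $z_s=(1-s)u^*+sz$. Since $G(\bar u,\cdot)$ is quadratic,

$$\delta\ge G(\bar u,z_s)=(1-s)G(\bar u,u^*)+sG(\bar u,z)+\tfrac12s(1-s)r^2.$$

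As $G(\bar u,u^*)\ge0$, we get $G(\bar u,z)\le\rho r-r^2/2\le\delta$. This proves the claim.

**Conclusion.** Run the stages $\delta=2^{J-1}\varepsilon,\dots,2\varepsilon,\varepsilon$, starting each from the $y$-component of the preceding output. A stage uses $y^\circ$ only through (4.2). If $B=0$, then (4.2) holds for $y^\circ=0$, so the last stage alone suffices. □

For the lower bound we allow stronger calls. The method may submit any differentiable strictly convex function and receive its minimizer over $\mathcal X$ or over $\mathcal Y$. It has no other access to the sets. The proof adapts the resisting oracle of [12] and the device of splitting a chain between proximal oracles [19]. Because the matrix is prescribed, the chain is hidden in the sets.

**Theorem 4.2** *Let $h\ge2N+7$. For every deterministic method that makes at most $N$ such calls, there are nonempty compact convex sets satisfying (1.2) on which its output is not an $\varepsilon$-optimal point of $\mathcal Y$.*

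*Proof* **Reduction to $\mathbb R^h$.** Write $s_j=s_j(W_\varepsilon)$. Choose orthonormal families of singular vectors with $W_\varepsilon v_j=s_jw_j$ for $j\le h$. Define injective linear maps on $\mathbb R^h$ by

$$U\xi=D_x\sum_{j\le h}\frac h{s_j}\xi_jv_j,\qquad V\zeta=\sqrt\varepsilon\,Q_\varepsilon^{-1/2}\sum_{j\le h}\zeta_jw_j.$$

Since $s_j\ge h$ and $\|V\zeta\|^2_{Q_\varepsilon}=\varepsilon\|\zeta\|^2$, we have

$$\begin{gathered}\langle V\zeta,AU\xi\rangle=\varepsilon h\langle\zeta,\xi\rangle,\qquad\|U\xi\|\le D_x\|\xi\|,\\ \|V\zeta\|\le D_y\|\zeta\|,\qquad\nu\|BV\zeta\|^2\le\varepsilon\|\zeta\|^2.\end{gathered} \tag{4.3}$$

**The sets.** Let $\ell=\lceil N/2\rceil+1$. Let $e_0,\dots,e_{2\ell+1}\in\mathbb R^h$ be orthonormal vectors, all orthogonal to $V^TB^Tb$; they are chosen below. Put

$$a_i=\frac{e_{2i-1}-e_{2i}}{\sqrt2}\quad(1\le i\le\ell),\qquad c_i=\frac{e_{2i}+e_{2i+1}}{\sqrt2}\quad(0\le i\le\ell),$$

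and define

$$\mathcal X=\Big\{U\sum_{i=1}^\ell\alpha_ia_i:\ \sum_i\alpha_i^2\le1\Big\},\qquad\mathcal Y=\Big\{V\sum_{i=0}^\ell\beta_ic_i:\ \beta_0=\frac1{\sqrt{\ell+1}},\ \sum_i\beta_i^2\le1\Big\}.$$

By (4.3), these sets satisfy (1.2). For $y\in\mathcal Y$ with coefficients $\beta_i$,

$$\varphi(y)-\frac\nu2\|b\|^2=\frac{\varepsilon h}2\Big(\sum_{i=1}^\ell(\beta_{i-1}-\beta_i)^2\Big)^{1/2}+\frac\nu2\|By\|^2.$$

The right side is at most $\varepsilon/2$ when all $\beta_i$ are equal. If $\beta_\ell=0$, the Cauchy–Schwarz inequality shows that it is at least $\varepsilon h\beta_0/(2\sqrt\ell)>\varepsilon h/(2(\ell+1))$. Since $h\ge2N+7\ge3(\ell+1)$,

$$\beta_\ell=0\quad\Longrightarrow\quad\varphi(y)-\varphi(y^*)>\varepsilon. \tag{4.4}$$

**The choice of the vectors.** We fix the $e_j$ in order while the method runs. We keep a list of forbidden vectors, which initially contains only $V^TB^Tb$. Each new $e_j$ is a unit vector orthogonal to the earlier ones and to the current list. We begin by fixing $e_0$ and $e_1$.

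Suppose that the method submits a function $\chi$ for $\mathcal X$. Fix one more vector if necessary, so that the last fixed index is even, say $2i$. Then $a_1,\dots,a_i$ are known, and the other $a_j$ involve only unfixed vectors. Let $\mathcal X'$ be the part of $\mathcal X$ on which $\alpha_j=0$ for $j>i$. Return the minimizer $\tilde x$ of $\chi$ over $\mathcal X'$, and add $U^T\nabla\chi(\tilde x)$ to the list.

This answer is correct for the final set. Indeed, every $x\in\mathcal X$ has the form $x'+U\sum_{j>i}\alpha_ja_j$ with $x'\in\mathcal X'$. Therefore

$$\langle\nabla\chi(\tilde x),x-\tilde x\rangle=\langle\nabla\chi(\tilde x),x'-\tilde x\rangle\ge0.$$

A call for $\mathcal Y$ is treated in the same way. We make the last fixed index odd, say $2i+1$, and minimize over the part of $\mathcal Y$ on which $\beta_j=0$ for $j>i$. We return the minimizer $\tilde y$ and add $V^T\nabla\chi(\tilde y)$ to the list.

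After at most $N$ calls, the last fixed index is at most $N+1<2\ell$. Let $\hat y$ be the output. If $\hat y=V\hat\zeta$ for some $\hat\zeta$, add $\hat\zeta$ to the list. Then fix the remaining vectors. All these choices are possible, because the list has at most $N+2$ members and $(2\ell+2)+(N+2)\le2N+7\le h$.

Either $\hat y\notin\mathcal Y$, or its last coefficient is $\beta_\ell=\langle\hat\zeta,c_\ell\rangle=0$. In the second case (4.4) applies. □

**Corollary 4.1** *For all $A,B,b$ and all $\nu,D_x,D_y,\varepsilon>0$, the following hold.*

*(a) The bounds (1.6) are valid. If $B=0$, then $\log^2$ can be replaced by $\log$.*

*(b) Let $K\ge1$ and $\alpha>0$, and suppose that $s_j(W_\varepsilon)\le Kj^{-\alpha}$ for all $j$. Then $\mathcal N(\varepsilon)\le C_\alpha K^{1/(1+\alpha)}$, where $C_\alpha$ depends only on $\alpha$. If also $s_j(W_\varepsilon)\ge cKj^{-\alpha}$ for $j\le K^{1/(1+\alpha)}$, with $0<c\le1$, then $\mathcal N(\varepsilon)\ge\frac12(cK)^{1/(1+\alpha)}-4$.*

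*(c) If at most $r$ eigenvalues of $B^TB$ are smaller than $\mu>0$, then*

$$h\le\max\Big\{r,\ \frac{\|A\|D_x}{\sqrt{\nu\mu\varepsilon}}\Big\}.$$

*Proof* (a) The lower bound is Theorem 4.2. Since $s_{h+1}(W_\varepsilon)<h+1$, the choice $t=h+1$ gives

$$T(W_\varepsilon)\le(h+1)(1+\log_+\|W_\varepsilon\|).$$

By (4.1), $T(W_{2^i\varepsilon})\le T(W_\varepsilon)$, and Theorem 4.1 applies with $J=O(\log(2+\|W_\varepsilon\|))$.

(b) Put $K_i=2^{-i/2}K$ and $J=\lfloor2\log_2K\rfloor+1$. Then $\|W_{2^J\varepsilon}\|\le1$, and $K_i\ge1$ for $i<J$. Taking $t=K_i^{1/(1+\alpha)}$ and using (4.1) and (3.16), we get

$$T(W_{2^i\varepsilon})\le(1+\alpha)K_i^{1/(1+\alpha)}.$$

Summing this geometric series proves the upper bound. The additional assumption gives $h\ge\lfloor(cK)^{1/(1+\alpha)}\rfloor$, and the lower bound follows from (a).

(c) If $h>r$, then

$$h\le s_{r+1}(W_\varepsilon)\le\frac{D_x\|A\|}{\sqrt\varepsilon}\,s_{r+1}(Q_\varepsilon^{-1/2})\le\frac{\|A\|D_x}{\sqrt{\nu\mu\varepsilon}}.\qquad\square$$

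For example, suppose that $s_j(A)$ is of order $j^{-\alpha}$ and that the rank is large enough for (b). With $\nu,D_x,D_y$ fixed and $\varepsilon$ small, $\mathcal N(\varepsilon)$ has order $\varepsilon^{-1/(1+\alpha)}$ for $B=0$ and order $\varepsilon^{-1/(2+2\alpha)}$ for $B=I$. The usual bounds are $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$. Part (c) shows that the accelerated complexity survives when $B$ is singular: up to the logarithms in (1.6), each eigenvalue below $\mu$ costs one more call.

## 5 Conclusion

A correction step can make long primal-dual steps as effective as exact proximal steps, up to a constant factor. The restriction on the largest eigenvalue of $\tau A^TH_y^{-1}A$ is replaced by an additive cost, proportional to the sum of the logarithms of its eigenvalues above one. For bounded sets and every pair $(A,B)$, the restarted algorithm is optimal among deterministic methods in its worst-case number of subproblems, up to a squared logarithm.

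The logarithmic gap in (1.6) remains for general spectra, and our lower bound does not cover randomized methods. The gain in order disappears when $W_\varepsilon$ has at least $\|W_\varepsilon\|$ singular values comparable to its norm, and Theorem 4.2 shows that this is unavoidable. We have not tested the corrections numerically. Since (3.3) becomes more costly as the iterations proceed, it is best suited to expensive subproblems. It would be useful to know whether a correction as cheap as (3.13) can have a threshold linear in $\mathcal L$.
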